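# A Kolmogorov–Nagumo theorem for distributed consensus on sparse networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which symmetric functions of the initial states can be the limit of a time-invariant distributed consensus algorithm with one real state per agent. Consider any strongly connected digraph with $n\ge 8(\Delta+1)^4$ agents and degrees at most $\Delta$. We prove that a symmetric, continuously differentiable function with nonvanishing partial derivatives can be reached if and only if it is a quasi-arithmetic mean. The algorithm may be discontinuous, differ from agent to agent, and be tailored to the graph. For nonconstant analytic symmetric functions and locally Lipschitz algorithms, the same characterization holds once $n\ge5(\Delta+1)^2$, and this order is optimal. Finally, we let the states lie in an $r$-dimensional manifold, with $n\ge(r+1)^4(\Delta+1)^2$. A smooth symmetric mean can then be reached locally and exponentially by a smooth algorithm if and only if, near agreement, it is the arithmetic mean of an affine structure. In particular, no such mean can be reached on a sphere of dimension at least two.

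*Key words:* Network consensus; distributed function computation; quasi-arithmetic means; conservation laws; affine manifolds.

## 1 Introduction

In data fusion, a network has to agree on a statistic of its measurements. The statistic is usually symmetric, because the estimate should not depend on which sensor took which reading. A consensus algorithm is the most economical way to compute it: each agent stores one number and adjusts it according to the numbers of its neighbors.

The familiar smooth statistics obtained in this way are the arithmetic, geometric, harmonic and power means. All of them have the form
$$
M_f(p_1,\dots,p_n)=f^{-1}\Big(\frac1n\sum_{i=1}^n f(p_i)\Big), \tag{1}
$$
so they are averages in a different unit of measurement. Since a designer may choose $n$ arbitrary nonlinear feedback laws, one might expect many more examples. We show that, on large sparse networks and under mild regularity assumptions on the statistic, there are none.

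*Literature review.* Bauso, Giarré and Pesenti [2] designed nonlinear algorithms for means such as (1) on undirected graphs. Cortés [5] posed the problem for general functions and digraphs. He characterized when a given algorithm reaches a given function, and constructed algorithms when the gradient of the function is distributed up to a scalar factor. These works give sufficient conditions for a distributed algorithm to exist, and leave open how far those conditions are from necessary. Chen, Belabbas and Başar [3] settled the existence question for weighted averages and linear algorithms with nonnegative weights.

Other models lead to different answers. Agents that store past observations can compute arbitrary functions [16]. Time-varying weights realize every linear map with positive determinant on a connected undirected graph [6]. Anonymous finite-state agents are limited to functions of frequencies [11]. We know of no earlier classification of the nonlinear symmetric functions that can be reached in the model of [2, 5].

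The means (1) were characterized by Kolmogorov [12] and Nagumo [14] through an associativity axiom. In our results, the existence of one distributed algorithm on one sparse graph takes the place of that axiom.

*Statement of contributions.* Let $D-1$ be the largest in- or out-degree of a strongly connected digraph of order $n$, and let $\kappa<2D$ be its chromatic number. All functions below are symmetric.

The main result (cf. Theorem 8) assumes $n\ge2\kappa^2D^2$. It states that a $C^1$ function with nonvanishing partial derivatives can be reached if and only if it has the form (1). Necessity is the new direction, and it holds for all measurable, essentially locally bounded algorithms. No monotonicity, stability or convergence rate is assumed of the algorithm. It follows that the power means treated in [2, 5] are the only scale-equivariant functions of this class that can be reached (cf. Corollary 9).

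For nonconstant analytic functions and locally Lipschitz algorithms, we drop the condition on the derivatives and require only $n\ge5D^2$ (cf. Theorem 11). We then construct graphs with $n\ge D^2/9$ on which a polynomial algorithm reaches an analytic function that is not of the form (1) (cf. Proposition 12). In this class, the transition therefore occurs at degree of order $\sqrt n$.

Lastly, we classify the smooth means that smooth algorithms can reach locally and exponentially on an $r$-dimensional manifold, when $n\ge(r+1)^4D^2$ (cf. Theorem 13). This yields a topological obstruction that is present even for initial states arbitrarily close to agreement (cf. Corollary 14).

The proofs start from the observation that a symmetric function cannot detect an exchange of two agents' states, whereas a distributed vector field reacts to it only locally. This produces additive conservation laws on small finite sets of values. Convergence bounds the dimension of the space of such laws, and Helly's theorem then assembles them into a global one.

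*Organization.* Section 2 collects background material and Section 3 formulates the problem. Section 4 develops the conservation laws. Section 5 proves the classification results, and Section 6 lists what remains open.

*Notation.* States are written $P=(p_1,\dots,p_n)$, and $x\mathbf 1=(x,\dots,x)$. Such constant states form the *diagonal*. We write $\partial_i$ for the derivative or gradient with respect to $p_i$. A function is *symmetric* if it is invariant under all permutations of its arguments. Throughout, $I\subset\mathbb R$ is an open interval.

## 2 Preliminary developments

### 2.1 Digraphs and distributed maps

Let $\mathcal G$ be a strongly connected digraph without self-loops on $V=\{1,\dots,n\}$, $n\ge2$. Let $N_i$ consist of $i$ and its out-neighbors. Set $D=\Delta+1\ge2$, where $\Delta$ is the largest in- or out-degree. Each $N_i$ has at most $D$ elements, and each vertex lies in at most $D$ of these sets. The chromatic number $\kappa$ of the underlying undirected graph satisfies $2\le\kappa\le2\Delta+1$.

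A map $u=(u_1,\dots,u_n)$ is *out-distributed* over $\mathcal G$ if each $u_i$ depends only on $(p_j)_{j\in N_i}$. Agents may distinguish their neighbors and may use different rules.

### 2.2 Differential inclusions

Call a set-valued map $F$ on an open subset of $\mathbb R^n$ *regular* if it is locally bounded and has a closed graph and nonempty convex values. The inclusion $\dot P\in F(P)$ then has a solution from every point. A maximal solution whose time interval is bounded leaves every compact subset of the domain [7, §7].

For $u$ measurable and essentially locally bounded, the Filippov map
$$
K[u](P)=\bigcap_{\delta>0}\ \bigcap_{S\text{ null}}\overline{\mathrm{co}}\;u\big(\{Q:\|Q-P\|<\delta\}\setminus S\big)
$$
is regular. The solutions of $\dot P=u(P)$ are by definition those of $\dot P\in K[u](P)$. If $u$ is continuous, then $K[u]=\{u\}$.

### 2.3 Quasi-arithmetic means

In this paper, a *quasi-arithmetic mean* is a function $M_f$ as in (1), with $f\in C^1(I)$ and $f'>0$. The following test is a case of the classical separability conditions of Leontief [13].

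**Lemma 1 (Ratio test)** *Let $n\ge3$. Let $\chi:I^n\to I$ be symmetric and $C^1$, with positive partial derivatives and $\chi(x\mathbf 1)=x$. Then $\chi$ is quasi-arithmetic iff $\partial_1\chi/\partial_2\chi$ depends only on $(p_1,p_2)$.*

PROOF. For $M_f$ the ratio is $f'(p_1)/f'(p_2)$. Conversely, suppose the ratio is $g(p_1,p_2)$. By symmetry, $\partial_i\chi/\partial_j\chi=g(p_i,p_j)$ for all $i\neq j$. Using three indices gives $g(x,y)=g(x,c)/g(y,c)$ for any fixed $c$. Take $f'=g(\cdot,c)$. In the coordinates $z_i=f(p_i)$, all partial derivatives of $\chi$ coincide. Hence $\chi$ is constant on each convex set $\sum_i z_i=\text{const}$. Each such set meets the diagonal, so $\chi=M_f$. •

## 3 Problem statement

An *algorithm* is a measurable, essentially locally bounded map $u:I^n\to\mathbb R^n$. It drives the network through
$$
\dot p_i=u_i(P),\qquad i\in V. \tag{2}
$$
Let $\chi:I^n\to I$ be continuous. Following [5], $u$ *achieves $\chi$-consensus* if every maximal solution of (2) exists for all $t\ge0$ and converges to $\chi(P(0))\mathbf 1$. The problem is to decide for which $\chi$ some out-distributed algorithm does so.

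If $u$ achieves $\chi$-consensus, three facts follow at once (see [2, 5] for the first two).

- **(A1)** $\chi$ is constant along solutions, since every tail of a solution has the same limit.
- **(A2)** $\chi(x\mathbf 1)=x$ for $x$ in the range of $\chi$, by (A1) and continuity.
- **(A3)** $0\notin K[u](P)$ off the diagonal, since otherwise $P$ would be a constant solution.

The positive half of our results is essentially known [2, 5]. We recall it in a convenient form.

**Proposition 2 (Quasi-arithmetic means can be reached)** *For every quasi-arithmetic mean $M_f$, a continuous out-distributed algorithm achieves $M_f$-consensus. It can be taken analytic if $f$ is analytic.*

PROOF. A strongly connected digraph admits positive edge weights $a_{ij}$ that make it weight-balanced [5, Proposition 2]. Put
$$
u_i=\frac1{f'(p_i)}\sum_j a_{ij}\big(f(p_j)-f(p_i)\big).
$$
The variables $z_i=f(p_i)$ satisfy $\dot z_i=\sum_j a_{ij}(z_j-z_i)$. They remain between their initial extremes and converge exponentially to their initial average [15]. •

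## 4 Additive conservation laws

This section allows vector states, which are needed in Section 5.3. Let $\Omega\subset\mathbb R^r$ be open, and let $v:\Omega^n\to(\mathbb R^r)^n$ be out-distributed. No regularity of $v$ is assumed. For $B\subset\Omega$ and $w:B\to\mathbb R^r$, define
$$
E_w(P)=\sum_{i=1}^n w(p_i)\cdot v_i(P),\qquad W(B)=\{w: E_w=0\text{ on }B^n\}.
$$
We call the elements of the vector space $W(B)$ *conservation laws* on $B$. When $w=\nabla f$, the equation $E_w=0$ says that $v$ preserves $\sum_i f(p_i)$. Restrictions of conservation laws are conservation laws.

Fix $c\in B$. For $T\subset V$, let $P^T$ agree with $P$ on $T$ and equal $c$ elsewhere. Inclusion–exclusion gives
$$
E_w(P)=\sum_{T\subset V}E_{w,T}(P),\qquad E_{w,T}(P)=\sum_{S\subset T}(-1)^{|T\setminus S|}E_w(P^S). \tag{3}
$$
The $a$th summand of $E_w$ depends only on the coordinates in $N_a$. Hence $E_{w,T}=0$ unless $T\subset N_a$ for some $a$.

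Call a state *elementary* if it equals $c$ outside one of the sets $N_a$. The next lemma is immediate from (3). Similar local tests are standard for cellular automata [9].

**Lemma 3 (Elementary states suffice)** *A function $w$ belongs to $W(B)$ iff $E_w$ vanishes at all elementary states in $B^n$. In particular, $w\in W(B)$ iff $w|_S\in W(S)$ for every $S\subset B$ with $|S|\le D+1$.*

The next result converts symmetry into additivity. Its proof is a quantitative, finite-graph version of the principle that exchange-invariant sums of local functions are sums of one-site functions; see [1] for infinite graphs.

**Lemma 4 (Gradients yield conservation laws)** *Let $\varphi:\Omega^n\to\mathbb R$ be symmetric and $C^1$. Assume that*
$$
\sum_i\partial_i\varphi\cdot v_i=0\ \text{ on }\Omega^n,\qquad \sum_i v_i(x\mathbf 1)=0\ \text{ for }x\in\Omega. \tag{4}
$$
*Let $B\subset\Omega$ be finite and $c\in B$. Suppose that $Q\in B^n$ contains $c$ at least $2D^2$ times and every other element of $B$ at least $D$ times. Then $w(q_i)=\partial_i\varphi(Q)$ defines an element of $W(B)$.*

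PROOF. By symmetry, $w$ is well defined, and $\partial_i\varphi(Q')=w(q_i')$ for every rearrangement $Q'$ of $Q$. Write $E=E_w$. By (4), $E$ vanishes at all rearrangements of $Q$ and at all constant states.

We first show that $E_{w,T}=0$ when $T\subset N_a$ and $|T|\ge2$. Fix distinct $i,j\in T$. Then $E_{w,T}(P)$ is a signed sum of terms
$$
\delta=E(P^S)-E(P^{S\setminus\{i\}})-E(P^{S\setminus\{j\}})+E(P^{S\setminus\{i,j\}}),\qquad \{i,j\}\subset S\subset T.
$$
The $b$th summand of $E$ contributes to $\delta$ only if $i,j\in N_b$. Let $U$ be the union of these sets $N_b$. Let $\Gamma(k)$ be the union of all sets $N_b$ that contain $k$. Then $|\Gamma(k)|<D^2$ and $T\subset U\subset\Gamma(i)\cap\Gamma(j)$.

Since $n\ge2D^2$, we can choose
$$
j'\notin\Gamma(i),\qquad i'\notin\Gamma(j)\cup\Gamma(j').
$$
These two vertices are distinct and lie outside $U$. Moreover, any $N_b$ that meets both $\{i,i'\}$ and $\{j,j'\}$ contains $i$ and $j$, and so lies in $U$.

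The state $P^S$ has at most $D$ entries different from $c$, and $|U|+2\le2D^2$. Hence some rearrangement $Q'$ of $Q$ agrees with $P^S$ on $U$ and equals $c$ at $i'$ and $j'$. Let $\sigma$ exchange the coordinates $i,i'$, and let $\tau$ exchange $j,j'$. Then
$$
0=E(Q')-E(\sigma Q')-E(\tau Q')+E(\sigma\tau Q').
$$
On the right, the summands whose set $N_b$ misses $\{i,i'\}$ or $\{j,j'\}$ cancel. The remaining ones add up to $\delta$. Thus $\delta=0$.

Since $E(c\mathbf 1)=0$, formula (3) now reads $E(P)=\sum_i h_i(p_i)$, with $h_i(c)=0$. Let $x\in B\setminus\{c\}$ and $i\ne j$. Take a rearrangement of $Q$ with $x$ at $i$ and $c$ at $j$, and exchange these two entries. This gives $h_i(x)=h_j(x)$. Finally, $0=E(x\mathbf 1)=nh_1(x)$, so $E=0$. •

A law on a finite set extends to a much larger set when finitely many values determine all the others.

**Lemma 5 (Extension from a finite set)** *Let $A,J\subset\Omega$, with $A$ finite and $c\in A$. Suppose that for each $x\in J$ there is a linear map $\Lambda_x$ such that*
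$$
w(x)=\Lambda_x(w|_A)\quad\text{for all }w\in W(A\cup\{x\}). \tag{5}
$$
*Then $\dim W(A\cup J)\le r|A|$. Moreover, there is a set $Z$ with $A\subset Z\subset A\cup J$ and $|Z\setminus A|\le r|A|D$ that has the following property. Whenever $Z\subset B\subset A\cup J$, each element of $W(B)$ extends uniquely to an element of $W(A\cup J)$.*

PROOF. For $\alpha\in(\mathbb R^r)^A$, let $w_\alpha$ equal $\alpha$ on $A$ and $\Lambda_x\alpha$ at $x\in J\setminus A$. If $A\subset B\subset A\cup J$, every $w\in W(B)$ is the restriction of $w_\alpha$ with $\alpha=w|_A$. This gives the dimension bound and uniqueness.

The equations $E_{w_\alpha}(P)=0$, for elementary $P\in(A\cup J)^n$, are linear in $\alpha$. Some $r|A|$ or fewer of them imply the rest. Let $Z$ consist of $A$ and the entries of the corresponding states, and apply Lemma 3. •

## 5 Necessary and sufficient conditions for consensus on symmetric functions

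### 5.1 General algorithms

We return to scalar states. A discontinuous algorithm must first be replaced by a vector field that is meaningful at every point, because Lemma 4 uses states with repeated entries and these form a null set.

**Lemma 6 (Distributed selection)** *Let $\chi$ be $C^1$, and let the out-distributed algorithm $u$ achieve $\chi$-consensus. There is an out-distributed map $v$ such that $v(P)\in K[u](P)$ and $\nabla\chi(P)\cdot v(P)=0$ for every $P\in I^n$.*

PROOF. Average $u$ over the cube $P+[-1/k,1/k]^n$, and let $\bar v(P)$ be the limit of these averages along a fixed free ultrafilter on the positive integers $k$. Then $\bar v(P)\in K[u](P)$, and $\bar v$ is out-distributed.

For $\delta>0$ and either choice of sign, let
$$
F^\pm_\delta(P)=\{\xi\in K[u](P):\pm\nabla\chi(P)\cdot\xi\ge\delta\}.
$$
The set where $F_\delta^\pm$ is nonempty is closed in $I^n$. It has empty interior. Indeed, on an open subset of it $F^\pm_\delta$ would be regular, and a solution of $\dot P\in F^\pm_\delta(P)$ would violate (A1). Taking $\delta=1/k$ for all $k$, we conclude that $\nabla\chi\cdot\bar v=0$ outside a meagre set.

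By Baire's theorem, there is an ultrafilter $\mathcal U$ on $\mathbb R^n$ that contains all neighborhoods of $0$ and all complements of meagre sets. Define
$$
v(P)=\lim_{h\to\mathcal U}\bar v(P+h).
$$
The limit exists by local boundedness, and it lies in $K[u](P)$ because the graph of $K[u]$ is closed. If $P,P'$ agree on $N_i$, then so do $P+h$ and $P'+h$, so $v$ is out-distributed. Finally, the set of $h$ with $\nabla\chi(P+h)\cdot\bar v(P+h)=0$ belongs to $\mathcal U$. Continuity of $\nabla\chi$ gives $\nabla\chi(P)\cdot v(P)=0$. •

The next result is the central step. It passes from small sets of values to the whole interval.

**Proposition 7 (A global conservation law)** *Assume $n\ge2\kappa^2D^2$. Let $\chi:I^n\to\mathbb R$ be symmetric and $C^1$, with positive partial derivatives. Let $v$ be an out-distributed map with $\nabla\chi\cdot v=0$ everywhere and $v\neq0$ off the diagonal. Then $W(I)$ contains a nonzero continuous function.*

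PROOF. On the diagonal, $\nabla\chi$ is a positive multiple of $\mathbf 1$. Hence (4) holds with $\varphi=\chi$.

*Step 1: any $\kappa$ values are dependent.* Let $B\subset I$ have $\kappa$ elements. Use them as the colors of a proper coloring $P\in B^n$. This state is not constant, so $v_i(P)\ne0$ for some $i$. Put $x=p_i$. Replace all entries outside $N_i$ by an element of $B\setminus\{x\}$, and call the result $P'$. Then $x$ occurs in $P'$ only at $i$, and $v_i(P')\neq0$. The equation $E_w(P')=0$ therefore gives a linear form $\Lambda$ with
$$
w(x)=\Lambda\big(w|_{B\setminus\{x\}}\big)\quad\text{for all }w\in W(B). \tag{6}
$$
It follows that
$$
\dim W(C)\le\kappa-1\quad\text{for every }C\subset I. \tag{7}
$$
Indeed, $\kappa$ linearly independent functions remain independent on some set of $\kappa$ points, and this would contradict (6).

*Step 2: small sets of values.* Fix a compact interval $J\subset I$. By compactness and symmetry, there are constants $0<a\le b$ and a function $\omega$ with $\omega(s)\to0$ as $s\to0$ such that, on $J^n$,
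$$
a\le\partial_i\chi\le b,\qquad|\partial_i\chi(P)-\partial_j\chi(P)|\le\omega(|p_i-p_j|).
$$
For $B\subset J$, call $w:B\to\mathbb R$ *admissible* if
$$
w\in W(B),\qquad a\le w\le b,\qquad|w(x)-w(y)|\le\omega(|x-y|)\ \text{ for all }x,y\in B.
$$
These conditions are closed and convex. By Lemma 3, it suffices to check them on subsets with at most $D+1$ elements.

Set $t=\kappa(D+1)+1$. Since $\kappa,D\ge2$,
$$
2D^2+D(\kappa t-2)=\kappa^2D^2+\kappa^2D+\big(2D^2+(\kappa-2)D\big)\le2\kappa^2D^2\le n.
$$
Thus, if $|B|<\kappa t$, a state $Q$ as in Lemma 4 exists, and it provides an admissible function on $B$.

*Step 3: all finite sets of values.* We show by induction on $|B|$ that every finite $B\subset J$ carries an admissible function. Let $|B|\ge\kappa t$, and choose disjoint subsets $B_1,\dots,B_t$ of size $\kappa$. Let $x_l\in B_l$ and $\Lambda_l$ be given by (6), and put $C=B\setminus\{x_1,\dots,x_t\}$. Extend each $w\in W(C)$ to a function $e(w)$ on $B$ by
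$$
e(w)(x_l)=\Lambda_l\big(w|_{B_l\setminus\{x_l\}}\big).
$$
The map $e$ is linear. For $S\subset B$ with $|S|\le D+1$, consider the convex set
$$
H_S=\{w\in W(C):e(w)|_S\text{ is admissible}\}.
$$

Any $\kappa$ such sets $S$ cover fewer than $t$ points, so they all miss some $x_l$. By induction, there is an admissible function $w'$ on $B\setminus\{x_l\}$. This domain contains $B_k$ for each $k\ne l$, so (6) shows that $e(w'|_C)=w'$ on it. Hence $w'|_C$ belongs to all $\kappa$ of the corresponding sets $H_S$.

Helly's theorem [10] states that finitely many convex sets in a space of dimension at most $\kappa-1$ have a common point if every $\kappa$ of them do. By (7), all the sets $H_S$ have a common point $w$. Then $e(w)$ is admissible on $B$.

*Step 4: the whole interval.* Compactness of the product space $[a,b]^J$ now gives an admissible function on $J$. It is positive and continuous.

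Exhaust $I$ by compact intervals $J_1\subset J_2\subset\cdots$, and let $Y_k$ be the space of continuous elements of $W(J_k)$. For fixed $k$, the spaces $Y_l|_{J_k}$, $l\ge k$, are nonzero, finite-dimensional and decreasing in $l$. They therefore stabilize at a nonzero space $Y_k^\infty$. Restriction maps $Y_{k+1}^\infty$ onto $Y_k^\infty$. Successive extensions of a nonzero element of $Y_1^\infty$ define the required function. •

We can now give the characterization.

**Theorem 8 (Symmetric consensus functions)** *Let $\mathcal G$ be strongly connected with $n\ge2\kappa^2D^2$, which holds in particular if $n\ge8D^4$. Let $\chi:I^n\to I$ be symmetric and $C^1$, with nowhere vanishing partial derivatives. Then some out-distributed algorithm achieves $\chi$-consensus iff $\chi$ is a quasi-arithmetic mean.*

PROOF. Sufficiency is Proposition 2. Conversely, let $u$ achieve $\chi$-consensus. By symmetry and continuity, the partial derivatives of $\chi$ have one common sign. By (A2), it is positive.

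Take $v$ from Lemma 6. By (A3), $v\ne0$ off the diagonal. Proposition 7 gives a nonzero continuous $w\in W(I)$. Let $f$ be a primitive of $w$, and define
$$
F(P)=\Big\{\xi\in K[u](P):\sum_i w(p_i)\xi_i=0\Big\}.
$$
This set contains $v(P)$, so $F$ is regular.

Take a maximal solution of $\dot P\in F(P)$ from any $P_0\in I^n$. It solves (2), and every solution of (2) extends to all $t\ge0$. Hence it stays in a compact subset of $I^n$ on bounded time intervals, and so it is itself defined for all $t\ge0$. It converges to $\chi(P_0)\mathbf 1$ and preserves $\sum_i f(p_i)$. Since $P_0$ is arbitrary,
$$
\sum_i f(p_i)=nf(\chi(P))\quad\text{for all }P\in I^n. \tag{8}
$$
Differentiating gives $w(p_i)=n\,w(\chi(P))\,\partial_i\chi(P)$. Thus $w(p_1)=0$ iff $w(p_2)=0$, for any $p_1,p_2\in I$. As $w$ is not identically zero, it never vanishes. After a change of sign, $f'>0$, and (8) says that $\chi=M_f$. •

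Natural invariance requirements now leave only one-parameter families. The passage from quasi-arithmetic means to these families is classical [8, 14].

**Corollary 9 (Completeness of the power means)** *Under the hypotheses of Theorem 8, suppose that an out-distributed algorithm achieves $\chi$-consensus.*

*(i) If $I=(0,\infty)$ and $\chi(\lambda P)=\lambda\chi(P)$ for all $\lambda>0$, then $\chi$ is a power mean or the geometric mean.*

*(ii) If $I=\mathbb R$ and $\chi(P+s\mathbf 1)=\chi(P)+s$ for all $s$, then $\chi$ is the arithmetic mean or equals $\beta^{-1}\log\big(\frac1n\sum_i e^{\beta p_i}\big)$ for some $\beta\neq0$.*

PROOF. We have $\partial_1\chi/\partial_2\chi=f'(p_1)/f'(p_2)$. In (i) this ratio is invariant under scaling, so the continuous function $f'/f'(1)$ is multiplicative and hence a power. In (ii), $f'$ is likewise a multiple of an exponential. •

**Remark 10 (Examples and scope)** Lemma 1 makes Theorem 8 easy to apply. The maximum likelihood estimate of a logistic location parameter solves $\sum_i\tanh((p_i-\chi)/2)=0$, and
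$$
\frac{\partial_1\chi}{\partial_2\chi}=\frac{\cosh^2((p_2-\chi)/2)}{\cosh^2((p_1-\chi)/2)}.
$$
This ratio depends on $p_3$, so the estimate cannot be reached on any graph covered by the theorem. The same holds for $\sum_i p_i^2/\sum_i p_i$ on $(1,2)^n$, although two states per agent would suffice to compute it.

The regularity assumptions on $\chi$ cannot simply be omitted. The maximum is reached by $\dot p_i=\sum_{j\in N_i}\max\{p_j-p_i,0\}$. The midpoint of the range is reached on connected undirected graphs by a discontinuous algorithm [4]. •

### 5.2 Analytic functions and the sharp degree threshold

For analytic functions, a conservation law on one small interval is enough. This lowers the required network size.

**Theorem 11 (Analytic consensus functions)** *Let $\mathcal G$ be strongly connected with $n\ge5D^2$. Let $\chi:I^n\to I$ be symmetric, real analytic and nonconstant. Then some locally Lipschitz out-distributed algorithm achieves $\chi$-consensus iff $\chi=M_f$ for an analytic $f$ with $f'>0$.*

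PROOF. Only necessity needs proof. By (A2) and analyticity, $\chi(x\mathbf 1)=x$ on $I$. Hence $\nabla\chi=\mathbf 1/n$ on the diagonal, and (4) holds with $\varphi=\chi$ and $v=u$. Choose an open interval $\Omega\subset I$ such that all partial derivatives of $\chi$ are positive on $\Omega^n$.

*Step 1: a local conservation law.* Take distinct $c,y\in\Omega$, and let $P=(y,c,\dots,c)$. Since $u(P)\ne0$ is orthogonal to a positive vector, it has at least two nonzero entries. So $u_j(P)\ne0$ for some $j\ne1$.

Let $P(x)$ be obtained by putting $x$ in position $j$. For $x$ in a small open interval $J\ni c$, we still have $u_j(P(x))\ne0$. Solving $E_w(P(x))=0$ for $w(x)$ gives (5) with $A=\{c,y\}$, and $\Lambda_x$ is continuous in $x$.

The set $Z$ of Lemma 5 has at most $2D+1$ elements other than $c$, and
$$
2D^2+D(2D+1)\le5D^2\le n.
$$
Lemma 4 gives a positive element of $W(Z)$. It extends to $w\in W(A\cup J)$, which is continuous on $J$ by (5). Shrink $J$ so that $w>0$ on it.

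*Step 2: an open set of trajectories.* Let $\phi_t$ be the flow, and let $J'\subset J$ be a compact interval with $c$ in its interior. The nonempty open set $O=\chi^{-1}(\operatorname{int}J')$ is the union of the relatively closed sets
$$
O_k=\{P\in O:\phi_t(P)\in(J')^n\text{ for all }t\ge k\},\qquad k=1,2,\dots
$$
By Baire's theorem, some $O_k$ has nonempty interior. The map $\phi_k$ is open because $u$ is locally Lipschitz. Hence there is a nonempty open set $O'$ of states whose solutions stay in $(J')^n$.

On $O'$, identity (8) holds with a primitive of $w$. Therefore $\partial_1\chi/\partial_2\chi=w(p_1)/w(p_2)$ on $O'$.

*Step 3: continuation.* For $k\ge3$, the analytic function $\partial_2\chi\,\partial_k\partial_1\chi-\partial_1\chi\,\partial_k\partial_2\chi$ vanishes on $O'$, and hence on $I^n$. Lemma 1 gives $\chi=M_f$ on $\Omega^n$, where $f'$ is a ratio of partial derivatives of $\chi$ and so is analytic. Differentiating $\partial_1\chi/\partial_2\chi=f'(p_1)/f'(p_2)$ in $p_1$ on the diagonal yields
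$$
\frac{f''(x)}{f'(x)}=n\,(\partial_1^2\chi-\partial_1\partial_2\chi)(x\mathbf 1).
$$
The right side is analytic on $I$. So $f$ extends analytically to $I$ with $f'>0$, and $\chi=M_f$ on $I^n$ by analyticity. •

The quadratic dependence on $D$ cannot be improved.

**Proposition 12 (Failure at degree $3\sqrt n$)** *Let $m\ge3$ be odd and $n=m^2$. There are a connected undirected graph with $D\le3m$ and a polynomial distributed algorithm on it that achieves $\chi$-consensus on $\mathbb R^n$, where $\chi$ is symmetric and analytic, has positive partial derivatives, and is not quasi-arithmetic.*

PROOF. *The function.* Put $S=\sum_i p_i$, $R=\sum_i p_i^2$ and $\Psi=S-\log(2+R)$. Then
$$
\partial_i\Psi=1-\frac{2p_i}{2+R}\ge1-\frac1{\sqrt2}>0.
$$
Hence $\Psi(\chi(P)\mathbf 1)=\Psi(P)$ defines a symmetric analytic function $\chi$ with positive partial derivatives. The ratio
$$
\frac{\partial_1\chi}{\partial_2\chi}=\frac{2+R-2p_1}{2+R-2p_2}
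$$
depends on $p_3$, so $\chi$ is not quasi-arithmetic.

*The graph.* Start with the cycle on $\mathbb Z/n\mathbb Z$, divided into $m$ consecutive blocks $V_1,\dots,V_m$ of length $m$. Call the first two vertices of each block its *heads*. Join every head to all other heads and to all other vertices of its own block. Every degree is at most $3m-2$.

*The algorithm.* With $a_k$ and $a_k+1$ the heads of $V_k$, let
$$
b=\prod_{k=1}^m(p_{a_k}-p_{a_k+1})^2,\qquad\gamma_k=1+\frac m2\sum_{j\in V_k}p_j^2.
$$
Set $u_i=p_{i+1}-p_{i-1}+z_i$. Here $z_i=0$ unless $i$ is a head. If $a,a'$ are the two heads of $V_k$, in either order, then
$$
z_a=b\,\frac{p_{a'}-\gamma_k}{p_a-p_{a'}}.
$$
This is a distributed polynomial vector field, and $z=0$ wherever $b=0$.

The linear part of $u$ preserves $S$ and $R$. In addition, $z_a+z_{a'}=-b$ and $p_az_a+p_{a'}z_{a'}=-b\gamma_k$. Summing over the blocks gives
$$
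\dot S=-mb,\qquad\dot R=-mb\,(2+R).
$$
Thus $\Psi$ is conserved and $R$ is nonincreasing.

*Convergence.* Solutions are bounded. By LaSalle's principle, each limit set consists of solutions on which $b\equiv0$. These satisfy $\dot p_j=p_{j+1}-p_{j-1}$, so
$$
p_j(t)=\sum_{\ell=0}^{n-1}c_\ell\,\zeta^{j\ell}e^{2\mathrm it\sin(2\pi\ell/n)},\qquad\zeta=e^{2\pi\mathrm i/n}.
$$
By analyticity in $t$, one factor $p_{a_k}-p_{a_k+1}$ of $b$ vanishes identically. Since $n$ is odd, the $n$ frequencies are distinct. Hence $c_\ell(1-\zeta^\ell)=0$ for every $\ell$, and the solution lies on the diagonal. Conservation of $\Psi$ reduces the limit set to the point $\chi(P(0))\mathbf 1$. •

### 5.3 Vector and manifold-valued states

Let $\mathcal M$ be a smooth manifold of dimension $r\ge1$. A *local mean* on $\mathcal M$ is a smooth symmetric map $\chi$ from a neighborhood of the diagonal of $\mathcal M^n$ to $\mathcal M$, with $\chi(x\mathbf 1)=x$. Every manifold has local means, for example a Riemannian center of mass.

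Let $u$ be a smooth vector field defined near the diagonal. We say that $u$ *achieves $\chi$-consensus locally exponentially over $\mathcal G$* if each $c\in\mathcal M$ has a chart $\Omega$ with two properties. First, $u$ is out-distributed on $\Omega^n$. Second, for some $C,\lambda>0$, all solutions starting close enough to $c\mathbf 1$ remain in $\Omega^n$ and satisfy
$$
\|P(t)-\chi(P(0))\mathbf 1\|\le Ce^{-\lambda t}\|P(0)-\chi(P(0))\mathbf 1\|. \tag{9}
$$
An *affine atlas* is a smooth atlas whose transition maps are locally affine.

**Theorem 13 (Consensus forces an affine structure)** *Let $\mathcal G$ be strongly connected with $n\ge(r+1)^4D^2$, and let $\chi$ be a local mean on $\mathcal M$. Some smooth vector field achieves $\chi$-consensus locally exponentially over $\mathcal G$ iff $\mathcal M$ has an affine atlas in whose charts $\chi$ is the arithmetic mean near the diagonal.*

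PROOF. Given such an atlas, let $\exp$ be the exponential map of its flat connection, and choose balanced weights $a_{ij}$. The field $u_i=\sum_j a_{ij}\exp_{p_i}^{-1}(p_j)$ is the linear averaging algorithm in every affine chart. This proves sufficiency.

For necessity, fix $c$ and work in a chart. By (9), $u$ vanishes on the diagonal and preserves $\chi$ near $c\mathbf 1$. Shrink $\Omega$ so that both facts hold on $\Omega^n$. Then (4) holds for $v=u$ and for each component $\varphi$ of $\chi$. The matrices $\partial_i\chi$ equal $\mathrm{Id}/n$ on the diagonal, so we may also assume that they are invertible on $\Omega^n$.

*Step 1: finitely many values determine a law.* Let $L=(L_{ij})$ be the Jacobian of $u$ at $c\mathbf 1$, in $r\times r$ blocks. Let $\Pi$ be the averaging projection onto the diagonal. Linearizing (9) gives $e^{tL}\to\Pi$. Hence $\ker L$ is the diagonal, and the range of $L$ is $\ker\Pi$. The first block row of $L$ is therefore onto $\mathbb R^r$. Since $\sum_jL_{1j}=0$, there are indices $j_k\neq1$ and vectors $\xi_k$, $k=1,\dots,r$, such that the vectors $L_{1j_k}\xi_k$ form a basis.

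Put $y_k=c+\varepsilon\xi_k$. Let $P^k(x)$ have $x$ in position $1$, $y_k$ in position $j_k$, and $c$ elsewhere. For small $\varepsilon>0$, the vectors $u_1(P^k(c))$ form a basis. The same then holds for the vectors $u_1(P^k(x))$, for all $x$ in a small ball $J$ around $c$.

The $r$ equations $E_w(P^k(x))=0$ give (5) with $A=\{c,y_1,\dots,y_r\}$, and $\Lambda_x$ is smooth in $x$. Let $W=W(A\cup J)$ and $\rho=r(r+1)$. By Lemma 5, $\dim W\le\rho$, and the set $Z$ of that lemma has at most $r+\rho D$ elements other than $c$. By (5), the elements of $W$ are smooth one-forms on $J$.

*Step 2: closed laws.* Since $\dim W\le\rho$, there are points $z_1,\dots,z_\rho\in J$ such that any $w\in W$ whose exterior derivative $dw$ vanishes at these points is closed on $J$.

Let $N=\rho(\rho+1)$. For $X=(x_1,\dots,x_N)\in J^N$, form the state $Q(X)$ by placing $D$ fixed agents at each $x_l$, another $D$ at each point of $Z\setminus\{c\}$, and the rest at $c$. At least $2D^2$ agents are left at $c$, because
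$$
2D^2+D(r+\rho D+N)\le(\rho+r+1)^2D^2=(r+1)^4D^2.
$$

Fix a component $\varphi$ of $\chi$. Lemmas 4 and 5 give $w^X\in W$ with $w^X(q_i)=\partial_i\varphi(Q(X))$ for all $i$, where $q_i$ is the $i$th entry of $Q(X)$. In a basis $(\theta_\beta)$ of $W$, write $w^X=\sum_\beta\lambda_\beta(X)\theta_\beta$. The coefficients are smooth in $X$, since they are determined linearly by $w^X|_A$.

Let $\pi_l:J^N\to J$ be the projections, and put $\Theta_\beta=\sum_l\pi_l^*\theta_\beta$. The chain rule gives $d(\varphi\circ Q)=D\sum_\beta\lambda_\beta\Theta_\beta$. Applying $d$ again,
$$
\sum_\beta\lambda_\beta\,d\Theta_\beta=-\sum_\beta d\lambda_\beta\wedge\Theta_\beta.
$$
The two-form on the right has rank at most $2\rho$. At the point $X$, the left side is the direct sum of the $N$ two-forms $(dw^X)(x_l)$. Hence at most $\rho$ of these are nonzero.

Now choose $X$ so that it lists each of $z_1,\dots,z_\rho$ a total of $\rho+1$ times. Then $dw^X$ vanishes at all these points, so $w^X$ is closed on $J$. The same $X$ works for every component $\varphi$.

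*Step 3: the charts.* Integrating these $r$ closed forms on the ball $J$ gives a smooth map $f:J\to\mathbb R^r$. Its Jacobian at $c$ is $\partial_i\chi(Q(X))$ for an agent $i$ located at $c$, and this matrix is invertible. So $f$ is a chart near $c$.

The sum $\sum_i f(p_i)$ is conserved in $J^n$. By (9), solutions starting near $c\mathbf 1$ remain in $J^n$. Therefore
$$
f(\chi(P))=\frac1n\sum_i f(p_i)\quad\text{near }c\mathbf 1.
$$
Restrict $f$ to a neighborhood of $c$ on whose $n$th power this identity holds.

A transition map $h$ between two such charts satisfies $h(\frac1n\sum_i s_i)=\frac1n\sum_i h(s_i)$ locally. Differentiating in $s_1$ and then varying $s_2$ shows that the Jacobian of $h$ is locally constant. The charts thus form an affine atlas. •

**Corollary 14 (A topological obstruction)** *Let $\mathcal M$ be a compact connected manifold without boundary, of dimension $r\ge1$ and with finite fundamental group. Examples are $S^r$ for $r\ge2$ and $SO(k)$ for $k\ge3$. If $n\ge(r+1)^4D^2$, no smooth vector field achieves $\chi$-consensus locally exponentially over $\mathcal G$, for any local mean $\chi$.*

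PROOF. An affine atlas gives a developing map, which is a local diffeomorphism from the universal cover of $\mathcal M$ to $\mathbb R^r$ [17, §3.4]. The cover is compact, so the image would be nonempty, open and compact. This is impossible. •

## 6 Conclusions

On large sparse networks, time-invariant algorithms with one scalar state per agent reach a symmetric $C^1$ function with nonvanishing partial derivatives exactly when it is a quasi-arithmetic mean. For such functions, the constructions of [2, 5] were already complete. Any other statistic of this class requires leaving the model, for instance by adding memory or a clock, or using a denser graph. For smooth, locally exponentially convergent algorithms on manifolds, the same mechanism forces an affine structure.

We have determined the order of the size threshold only in the setting of Theorem 11. In the generality of Theorem 8, it lies between orders $D^2$ and $D^4$. The classification of nonsmooth symmetric functions, which include the maximum and the midpoint of the range, also remains open, as does that of functions without symmetry.
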